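# A barrier proof of the Barles–Souganidis convergence theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof that monotone, stable and consistent schemes converge to the viscosity solution of a second-order equation with a strong comparison principle, provided that a contact condition holds. This condition relaxes the attainment of maxima, which the original proof takes for granted. It is automatic if the approximate solutions are continuous, or if the scheme is uniformly continuous in its scalar argument. An example shows that without any such condition the theorem is false as printed. The proof takes the infimum of the continuous functions that eventually lie above the approximate solutions. A single finite covering then replaces both the lemma on convergence of maximum points and the separate argument for uniform convergence.

## 0. Introduction

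This note gives a simpler proof of the convergence theorem of Barles and Souganidis [3, Theorem 2.1]. Their argument, and the later versions known to us (for instance [4,7,9]), use the half-relaxed limits of Barles and Perthame [2]. Written in full, it needs three auxiliary facts:

1. The half-relaxed limits are semicontinuous.
2. A strict maximum of the upper limit minus a test function is a limit of maximum points of the approximations, and the maximum values converge as well.
3. Equality of the two limits implies locally uniform convergence.

The last two are proved by separate extractions of subsequences; see [6, Sections 4 and 6].

We work instead with *barriers*, that is, continuous functions which lie above, or below, the approximate solutions $u^\rho$ for all small $\rho$. Their envelopes are semicontinuous by construction. Facts 2 and 3 are both replaced by the one-line observation (2.8). No subsequence is extracted and no lemma of viscosity theory is quoted. The proof also includes the passage from $C^2$ to smooth test functions, which [3] leaves to the reader. This is the sense in which it is simpler. The step that combines monotonicity with consistency remains that of [3].

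Taking an envelope and testing whether a lowered function is still admissible is the idea of Perron's method, due in this setting to Ishii [8]. Its combination with a Dini-type argument appears in Bayraktar and Sîrbu [5]. The closest work is Sîrbu's asymptotic Perron method for stochastic games [10]. He suggests that an analytic version should prove convergence of numerical schemes, but does not pursue this. His semisolutions are defined by a dynamic inequality, which has to be verified again after each modification. Our barriers are defined by order alone, so no such verification arises.

One qualification is unavoidable. In [3] the functions $u^\rho$ are merely bounded, yet the proof selects maximum points of $u^\rho-\phi$. These need not exist, and **the statement as printed is false** (Example 2 below). We therefore make the tacit assumption explicit, in the relaxed form (2.6). It holds whenever the extrema are attained, and for all the schemes of [3, Section 3]. Later authors have used related hypotheses [1,7], but we have not seen the counterexample elsewhere.

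The following special case illustrates the result. It requires no regularity of $u^\rho$. The notation is that of Section 1.

**Theorem.** *Let $F$ be continuous and satisfy the comparison principle (2.5). Let $T_\rho:B(\overline\Omega)\to B(\overline\Omega)$ be order preserving, and suppose that for all $x\in\overline\Omega$ and $\phi\in C_b^\infty(\overline\Omega)$,*

$$\frac{\phi(y)+\xi-T_\rho(\phi+\xi)(y)}{\rho}\to F(D^2\phi(x),D\phi(x),\phi(x),x)\quad\text{as }(\rho,y,\xi)\to(0,x,0).$$

*Then every uniformly bounded family of fixed points $u^\rho=T_\rho u^\rho$ converges locally uniformly, as $\rho\to0$, to the unique bounded viscosity solution of $F=0$.*

Section 1 fixes the notion of solution. Section 2 contains the general theorem and its proof. Section 3 verifies the contact condition for the usual schemes and gives the counterexample.

## 1. Discontinuous viscosity solutions

Let $\Omega\subset\mathbb R^N$ be open, not necessarily bounded, and let $S^N$ denote the symmetric $N\times N$ matrices. We study

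$$F(D^2u,Du,u,x)=0\quad\text{in }\overline\Omega,\tag{1.1}$$

where $F:S^N\times\mathbb R^N\times\mathbb R\times\overline\Omega\to\mathbb R$ is locally bounded and possibly discontinuous. As in [3], boundary conditions are encoded in the values of $F$ on $\partial\Omega$.

We write $B(\overline\Omega)$ for the bounded functions on $\overline\Omega$. The spaces $C^2(\overline\Omega)$ and $C_b^\infty(\overline\Omega)$ consist of restrictions of the corresponding functions on $\mathbb R^N$. The subscript $b$ means that the function and each of its derivatives are bounded. For a locally bounded function $z$, we denote by $z^*$ its least upper semicontinuous (usc) majorant and by $z_*$ its greatest lower semicontinuous (lsc) minorant.

**Definition 1.1.** A locally bounded function $u$ is a *subsolution* of (1.1) if

$$F_*(D^2\psi(x),D\psi(x),u^*(x),x)\le0$$

whenever $\psi\in C^2(\overline\Omega)$ and $u^*-\psi$ has a local maximum at $x\in\overline\Omega$. It is a *supersolution* if

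$$F^*(D^2\psi(x),D\psi(x),u_*(x),x)\ge0$$

whenever $u_*-\psi$ has a local minimum at $x$. It is a *viscosity solution* if it is both.

## 2. The convergence theorem

A scheme is a map $S:(0,\infty)\times\overline\Omega\times\mathbb R\times B(\overline\Omega)\to\mathbb R$. The approximate problem is

$$S(\rho,x,u^\rho(x),u^\rho)=0\quad\text{in }\overline\Omega.\tag{2.1}$$

The first four assumptions are those of [3].

*Monotonicity.* For all $\rho,x,t$,

$$S(\rho,x,t,u)\le S(\rho,x,t,v)\quad\text{if }u\ge v.\tag{2.2}$$

*Stability.* There is a constant $C$ such that

$$\text{for each }\rho>0,\ (2.1)\text{ has a solution }u^\rho\text{ with }|u^\rho|\le C.\tag{2.3}$$

We fix such a family.

*Consistency.* For $x\in\overline\Omega$ and $\phi\in C_b^\infty(\overline\Omega)$, as $(\rho,y,\xi)\to(0,x,0)$,

$$\limsup\frac{S(\rho,y,\phi(y)+\xi,\phi+\xi)}{\rho}\le F^*(D^2\phi(x),D\phi(x),\phi(x),x),\tag{2.4a}$$

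$$\liminf\frac{S(\rho,y,\phi(y)+\xi,\phi+\xi)}{\rho}\ge F_*(D^2\phi(x),D\phi(x),\phi(x),x).\tag{2.4b}$$

*Comparison.* For $u,v\in B(\overline\Omega)$,

$$u\text{ a usc subsolution and }v\text{ an lsc supersolution}\ \Longrightarrow\ u\le v\text{ on }\overline\Omega.\tag{2.5}$$

(In [3] the word "solution" is printed in both places, but the proof there uses the form above.) There is then at most one bounded solution, since any two satisfy $u\le u^*\le v_*\le v$.

*Contact.* Let $\rho>0$ and $\phi\in C_b^\infty(\overline\Omega)$, and let $\xi$ be the supremum or the infimum of $u^\rho-\phi$. If all sequences $(y_k)$ with $(u^\rho-\phi)(y_k)\to\xi$ are bounded, we require that one of them satisfy

$$S(\rho,y_k,\phi(y_k)+\xi,u^\rho)\to0.\tag{2.6}$$

**Theorem 2.1.** *Assume (2.2)–(2.5) and the contact condition (2.6). Then (1.1) has a unique bounded viscosity solution $u$. It is continuous, and $u^\rho\to u$ locally uniformly on $\overline\Omega$ as $\rho\to0$.*

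**Remark 2.1.** If the extremum $\xi$ is attained at $y$, as is presumed in [3], then (2.6) asks for nothing. For the constant sequence $y_k=y$ it is just equation (2.1).

**Proof.** Call $g\in C(\overline\Omega)$ an *upper barrier* if $u^\rho\le g$ on $\overline\Omega$ for all small $\rho$, the threshold depending on $g$. Define lower barriers by the opposite inequality, and set

$$\overline u=\inf\{\text{upper barriers}\},\qquad \underline u=\sup\{\text{lower barriers}\}.\tag{2.7}$$

Then $\overline u$ is usc, $\underline u$ is lsc, and $-C\le\underline u\le\overline u\le C$. For $K\subset\overline\Omega$ compact and $f$ continuous,

$$\overline u<f\text{ on }K\quad\Longrightarrow\quad u^\rho<f\text{ on }K\text{ for all small }\rho,\tag{2.8}$$

because finitely many of the open sets $\{g<f\}$, with $g$ an upper barrier, cover $K$. The mirror statement holds for $\underline u$.

It suffices to show that $\overline u$ is a subsolution and $\underline u$ a supersolution. Indeed, (2.5) then makes $u:=\overline u=\underline u$ a continuous solution. Applying (2.8) to $u+\delta$, and its mirror to $u-\delta$, gives $|u^\rho-u|<\delta$ on $K$ for all small $\rho$.

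By symmetry we treat only $\overline u$. Let $\overline u-\psi$ have a local maximum at a point of $\overline\Omega$, where $\psi\in C^2(\overline\Omega)$. Take this point as the origin and normalize $\psi(0)=\overline u(0)$. Fix $\varepsilon>0$, and let $P$ be the second-order Taylor polynomial of $\psi$ at $0$ plus $\varepsilon|y|^2$. Then $\overline u\le P$ near $0$. Choose a smooth cutoff $0\le\chi\le1$, equal to $1$ near $0$ and compactly supported in that neighborhood, and put

$$f=\chi P+(1-\chi)C\ \ge\ \overline u,\qquad \omega(y)=\frac{|y|^4}{1+|y|^4},\qquad \phi=f+\omega\in C_b^\infty(\overline\Omega).$$

Let $0<\delta<\frac12$. The function $f+\delta$ is an upper barrier, by (2.8) on $\overline\Omega\cap\operatorname{supp}\chi$ and because $f=C$ elsewhere. The function $\phi-\delta$ is not, since it is smaller than $\overline u$ at $0$. Hence, for some $\rho<\delta$,

$$u^\rho-\phi\le\delta-\omega\ \text{ on }\overline\Omega,\qquad \xi:=\sup(u^\rho-\phi)>-\delta.\tag{2.9}$$

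Thus $|\xi|\le\delta$, and every maximizing sequence eventually lies in the bounded set $\{\omega<2\delta\}$. By (2.6), this set contains a point $y$ with $S(\rho,y,\phi(y)+\xi,u^\rho)\le\rho\delta$. Since $u^\rho\le\phi+\xi$, monotonicity gives

$$\frac{S(\rho,y,\phi(y)+\xi,\phi+\xi)}{\rho}\le\delta.$$

As $\delta\to0$ we have $(\rho,y,\xi)\to(0,0,0)$, so (2.4b) yields

$$F_*(D^2\psi(0)+2\varepsilon I,\,D\psi(0),\,\overline u(0),\,0)\le0.$$

Since $F_*$ is lsc, letting $\varepsilon\to0$ completes the proof. □

**Remark 2.2.** The symmetry used above replaces $u^\rho$, $S$ and $F$ by $-u^\rho$, $-S(\rho,x,-t,-v)$ and $-F(-M,-p,-t,x)$.

**Remark 2.3.** The envelopes (2.7) coincide with the half-relaxed limits, although the proof does not use this. Every upper barrier dominates the upper limit. Conversely, if $c$ exceeds the upper limit at $x$, then $c+L|\cdot-x|$ is an upper barrier for large $L$. The saving comes from the description (2.7), which makes (2.8) and (2.9) immediate.

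**Remark 2.4.** The same proof covers the alternative to (2.6) used in [7]. Suppose that $S$ is nondecreasing in $t$. Suppose also that (2.4a) and (2.4b) hold with the third argument increased and decreased, respectively, by some $\eta(\rho)>0$. After (2.9), take $y\in\{\omega<2\delta\}$ with $u^\rho(y)\ge\phi(y)+\xi-\eta(\rho)$. Then

$$S(\rho,y,\phi(y)+\xi-\eta(\rho),\phi+\xi)\le S(\rho,y,u^\rho(y),u^\rho)=0,$$

and the proof ends as before.

## 3. Examples

The first example shows that (2.6) holds in the usual situations. The second shows that it cannot simply be deleted.

**Example 1** (*Verification of the contact condition*). Fix $\rho$. Either of the following properties implies (2.6):

(a) $u^\rho$ is continuous.

(b) $t\mapsto S(\rho,x,t,u^\rho)$ is uniformly continuous on bounded intervals, uniformly for $x$ in bounded sets.

In case (a), an extremum approached along a bounded sequence is attained, and Remark 2.1 applies. In case (b), we have $S(\rho,y_k,u^\rho(y_k),u^\rho)=0$ and $\phi(y_k)+\xi-u^\rho(y_k)\to0$, which give (2.6). No uniformity in $\rho$ is needed.

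Property (b) holds for $S(\rho,x,t,v)=t-T_\rho v(x)$, so the theorem in the Introduction follows from Theorem 2.1. It also holds for the splitting, game and finite difference schemes of [3, Section 3], all of which are Lipschitz in $t$ uniformly in $x$.

**Example 2** (*Failure without the contact condition*). Let $\Omega=(0,1)$ and $F(M,p,t,x)=t$. This equation is degenerate elliptic and has the solution $0$.

It also satisfies (2.5). Let $u$ be a bounded usc subsolution, fix $x$, and let $y$ maximize $u-|\cdot-x|^2$ on $[0,1]$. Then $u(x)\le u(y)\le0$. In the same way, bounded lsc supersolutions are nonnegative.

Define $w(x)=1-\frac1{2q}$ if $x$ is rational with least positive denominator $q$, and $w(x)=\frac12$ otherwise. Then

$$\tfrac12\le w<1,\qquad w^*\equiv1.$$

With $\theta_\rho=\rho/(1+\rho)$, set

$$S(\rho,x,t,v)=\begin{cases}\rho\,(t-w(x))&\text{if }v^*(x)>t,\\[2pt] \rho\,(t-\theta_\rho w(x))&\text{if }v^*(x)\le t.\end{cases}$$

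This scheme is locally bounded, as required in [3], and is also defined at $\rho=0$.

**Theorem 3.1.** *This scheme satisfies (2.2)–(2.4). For every $\rho>0$, the only solution of (2.1) is $u^\rho=w$. Thus (2.2)–(2.5) alone do not imply convergence to the viscosity solution, even at a single point.*

**Proof.** Increasing $v$ can only move us from the second line of the definition to the first, whose value is no larger. This proves (2.2).

If $\phi$ is continuous, then $(\phi+\xi)^*(y)=\phi(y)+\xi$, so the second line applies. Hence

$$\frac{S(\rho,y,\phi(y)+\xi,\phi+\xi)}{\rho}=\phi(y)+\xi-\theta_\rho w(y)\to\phi(x),$$

which proves (2.4).

Since $w^*>w$ everywhere, $w$ solves (2.1), and (2.3) follows. Finally, let $u$ be any solution. Each value $u(x)$ is either $w(x)$ or $\theta_\rho w(x)$, so $u\ge\theta_\rho w$ and therefore $u^*\ge\theta_\rho$. If the second line applied at some $x$, we would have

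$$u(x)=\theta_\rho w(x)<\theta_\rho\le u^*(x),$$

contradicting the condition $u^*(x)\le u(x)$ of that line. Hence $u=w\ge\frac12$, whereas the viscosity solution is $0$. □

In this example $u^\rho-\phi$ has no maximum point for any continuous $\phi$. This is the step at which the argument of [3] breaks down.
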